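# How Rounding Turns SGD into Guess and Check: Interpolating Networks Found by Quantized SGD Generalize with Narrow Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** When the labels come from a narrow teacher, almost all interpolating parameters of a wide quantized Neural Network (NN) generalize (Buzaglo et al., 2024). This does not cover the interpolator found by Stochastic Gradient Descent (SGD), which consults the data at every step and could steer toward the rare bad ones. **Contributions.** We rule this out for SGD that runs directly on low-precision weights, with stochastic rounding and with either weight decay or sign updates. At every time, the law of the iterate is at most $e^{\Gamma}$ times a data-independent prior, where $\Gamma$ is roughly the geometric mean of the number of weights and the number of neurons. At fixed precision, decay and batch size, a network of depth $L$ and width $d$ has order $Ld^2$ weights but $\Gamma=\tilde O(Ld^{3/2})$. The bound holds for every loss, activation and data distribution, and for arbitrarily small step sizes. The exponent $3/2$ is optimal. If a narrow teacher exists and weights are very rarely redrawn at random, then SGD reaches an interpolator, and the first one it reaches generalizes. Up to logarithms, its sample complexity is the known bound for a random interpolator plus $\Gamma$.

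## 1 Introduction

An over-parameterized NN can interpolate its training set in many ways, and the solutions reached in practice tend to generalize. The *volume hypothesis* explains this by counting: good interpolators are far more numerous than bad ones. Chiang et al. (2023) supported it with experiments on Guess and Check (G&C), which draws random weights until they fit the data. Buzaglo et al. (2024) proved it for quantized NNs whose labels come from a narrow teacher. They showed that bad interpolators form an exponentially small fraction of all interpolators, even with far fewer samples than weights.

A small set need not be hard to find. Buzaglo et al. close their paper by asking when practical training algorithms are biased toward the bad set. The question matters because random sampling and gradient descent can behave differently (Peleg and Hein, 2024; Alexander et al., 2025), so an explanation by volume has to be connected to the optimizer.

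We make this connection for a standard way of training quantized weights: take a gradient step and round the result stochastically (Gupta et al., 2015). Two facts drive the argument. A backpropagation update has low rank, so it can be described with a few numbers per *neuron*. Rounding, in contrast, adds fresh randomness to each *weight*. We prove that such updates cannot control that much randomness, however many of them are made and however they are chosen.

**Contributions.** In Section 3 we consider any rule that trains $M$ quantized weights, gradually forgets their old values, and picks each update direction from a fixed set of size $e^K$. We prove that there is a data-independent prior $\pi_t$ such that

$$\mathbb P(\theta_t=\theta\mid \mathcal S)\le e^{\Gamma}\pi_t(\theta)\quad\text{for all }\theta,\qquad \Gamma=\tilde O\big(\sqrt{KM}\big).\tag{1}$$

Here $\mathcal S$ is the training set, and in this overview the precision and the weight decay are constants. The bound depends on neither the time $t$ nor the step size.

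In Section 4 we apply (1) to fully connected NNs.

- With batch size $B$ and $\nu$ neurons, $K=\tilde O(B\nu)$. Once $N\gg\Gamma/\varepsilon$, SGD is exponentially unlikely to visit any interpolator with error $\varepsilon$ during its first $e^{\varepsilon N/2}$ steps.
- If a narrow teacher exists, rare random resets make SGD interpolate before that time. The first interpolator then generalizes with

$$\#\text{samples}=\tilde O\big(\hat C+\sqrt{B\nu M}\big),\tag{2}$$

where $\hat C$ is the bound of Buzaglo et al. for G&C.
- With per-example gradient clipping, a bound that is sublinear in $M$ holds for every batch size, with or without momentum.

In Section 5 we show that (1) is tight. For signSGD with matched weight decay, we determine the best $\Gamma$ up to logarithms, jointly in the width, batch size and precision.

**Implications.** The narrow-teacher guarantee holds for a gradient method on the same architectures as for G&C, with no assumption on margins, norms or smoothness. The same bound is also an obstruction to memorization: quantized SGD needs exponential time to fit many more than $\Gamma$ random labels, even if the network can represent them.

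Section 7 discusses the limits of these results. In particular, our bound on the time to reach an interpolator is exponential, as it is for G&C.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $\tilde O$ hides logarithmic factors. The nuclear norm is $\|\cdot\|_*$, and $\|\cdot\|_1$ is the sum of the absolute entries. We set $\operatorname{sign}(0)=1$. Scalar functions act on vectors and matrices entrywise.

**Data.** The training set $\mathcal S$ consists of $N$ independent draws from a distribution $\mathcal D$ on $\mathbb R^{d_0}\times\{\pm1\}$. We assume a teacher only where this is stated.

**Evaluation metrics.** The population and training error rates of a classifier $h_\theta$ are $\mathcal L_{\mathcal D}(\theta)$ and $\mathcal L_{\mathcal S}(\theta)$. We say that $\theta$ interpolates if $\mathcal L_{\mathcal S}(\theta)=0$.

**Hypothesis parameterization.** Parameters lie in $\mathcal Q^M$, where $\mathcal Q=\{-q,\dots,q\}$, $q\ge1$ and $Q=|\mathcal Q|=2q+1$. Weights and step sizes are thus measured in units of the grid spacing. Throughout,

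$$\ell=\log(MQ^3).$$

## 3 Generalization Bounds for Quantized Training

We first leave the update direction unspecified. Let $\Pi$ clip each coordinate to $[-q,q]$.

> **Algorithm 1: Quantized training**
>
> **Input:** training set $\mathcal S$; initial point $\theta_0\in\mathcal Q^M$ independent of $\mathcal S$; step size $\eta\in(0,\frac14]$; weight decay $\lambda\in[0,\frac1q]$; reset probability $\rho\in[0,1]$.
>
> For $t=0,1,2,\dots$:
> 1. Choose a direction $u_t\in[-1,1]^M$.
> 2. Draw a fresh $\xi_t\sim\mathrm{Uniform}([0,1)^M)$ and set $\theta_{t+1}=\big\lfloor \Pi\big(\theta_t-\eta(u_t+\lambda\theta_t)\big)+\xi_t\big\rfloor$.
> 3. Replace each coordinate of $\theta_{t+1}$, independently with probability $\rho$, by a uniform element of $\mathcal Q$.
>
> **Return:** $\theta_T$, where $T=\min\{t:\mathcal L_{\mathcal S}(\theta_t)=0\}$.

Step 2 is stochastic rounding. The direction $u_t$ may depend in any way on $\mathcal S$, on the past and on auxiliary randomness, but not on rounding or reset variables that have yet to be drawn. We regard $\theta_t$ as defined for all $t$, including $t>T$.

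With $\rho=0$ there is no injected noise, and with $\rho=1$ the algorithm is G&C with the uniform prior. All results in this section allow $\rho=0$.

**Assumption 3.1 (Forgetting).** One of the following holds.

- (a) $\lambda>0$. In this case let $\Lambda=1/\lambda$.
- (b) $\lambda=0$ and every direction lies in $\{\pm1\}^M$. In this case let $\Lambda=Q^2$.

A weight loses track of its old value in about $\Lambda/\eta$ steps. The choice $\lambda=1/q$ matches the decay to the range: a persistent direction of maximal size can just hold a weight at $\pm q$.

**Theorem 3.2 (Volume bound).** *Let Assumption 3.1 hold. Suppose all directions lie in a set $\mathcal A$ that does not depend on the data, with $|\mathcal A|\le e^K$ and $K\ge1$. For every $t$ there is a probability distribution $\pi_t$ on $\mathcal Q^M$ such that, for every training set,*

$$\mathbb P(\theta_t=\theta\mid\mathcal S)\le e^{\Gamma}\pi_t(\theta)\qquad\text{for all }\theta\in\mathcal Q^M,\tag{3}$$

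*where*

$$\Gamma=\ell\cdot\min\Big\{14\sqrt{\Lambda QKM},\ \frac{3\Lambda K}{\eta}\Big\}.\tag{4}$$

*The distribution $\pi_t$ depends only on $t$, $\mathcal A$, the hyperparameters and the law of $\theta_0$. For $t\ge\tau:=\lceil\ell\Lambda/\eta\rceil$ it depends on neither $t$ nor the law of $\theta_0$, and (3) holds even if $\theta_0$ depends on $\mathcal S$.*

By rejection sampling, (3) says that an iterate at any time can be produced from $e^\Gamma$ data-independent guesses in expectation. Counting arguments for G&C therefore transfer to training.

**Corollary 3.3 (Generalization along the whole run).** *In the setting of Theorem 3.2, let $\varepsilon,\delta\in(0,1)$ and let $t_0\ge0$ be an integer.*

1. *The probability that some $\theta_t$ with $t\le t_0$ interpolates and has $\mathcal L_{\mathcal D}(\theta_t)\ge\varepsilon$ is at most $(t_0+1)e^{\Gamma-\varepsilon N}$.*
2. *With probability at least $1-\delta$, simultaneously for all $t$,*

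$$\mathcal L_{\mathcal D}(\theta_t)\le\mathcal L_{\mathcal S}(\theta_t)+\sqrt{\frac{2\mathcal L_{\mathcal S}(\theta_t)\,\Gamma_t}{N}}+\frac{2\Gamma_t}{N},\tag{5}$$

*where $\Gamma_t=\Gamma+\log\frac{(t+1)(t+2)}{\delta}$.*

3. *If the labels are independent fair coins, then $\mathbb P(T\le t_0)\le(t_0+1)e^{\Gamma}2^{-N}$.*

**Proof idea of Theorem 3.2.** The second term in (4) is elementary. Only the last $\tau$ directions matter, and there are at most $e^{K\tau}$ choices for them. This count diverges as $\eta\to0$. In that limit the optimizer can respond separately to each rounding error, and might hope to repair them all.

The first term shows that it cannot. We compare the optimizer with a slow one that has no feedback and holds each direction until about a $\beta$-fraction of the weights have had a chance to move. The slow optimizer has only $\exp(\tilde O(K\Lambda/\beta))$ relevant plans. Hölder's inequality bounds the success probability of *every* fast strategy by a weighted geometric mean of sums over these plans.

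The comparison replaces the Markov evolution of each weight by a nonlinear one that creates extra mass. A logarithmic potential shows that the extra mass is $\tilde O(Q\beta)$ per weight, however long the plan is. Balancing $K\Lambda/\beta$ against $MQ\beta$ gives (4). The full proof is in Appendix A.

**Relationship to information measures.** The smallest $\Gamma$ in (3) is the logarithm of a Shtarkov sum (Shtarkov, 1987), also called maximal leakage. Deriving generalization from such a bound is standard (Esposito et al., 2021). Our contribution is the bound itself. The prior $\pi_t$ is induced by the update rule and is generally not uniform.

## 4 Quantized SGD Sample Complexity

We use the two fully connected architectures of Buzaglo et al. (2024). Fix widths $d_0,\dots,d_L$ with $d_L=1$ and an activation $\sigma$. Starting from $f^{(0)}=x$, a *scaled* network computes

$$f^{(l)}=\sigma\big(\gamma^{(l)}\odot W^{(l)}f^{(l-1)}+b^{(l)}\big)\quad(l<L),\qquad h_\theta(x)=\operatorname{sign}\big(W^{(L)}f^{(L-1)}+b^{(L)}\big).$$

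A *vanilla* network omits the scales $\gamma^{(l)}$. In both cases $M$ counts all parameters, and $\nu=\sum_{l=0}^Ld_l$ counts the neurons, including the inputs.

**Definition 4.1 (Quantized SGD).** Fix a step function $\phi:\mathbb R\to[-1,1]$ with at most $J\ge1$ breakpoints. *Quantized SGD* is Algorithm 1 with $u_t=\phi(g_t)$, where $g_t$ is the backpropagated gradient at $\theta_t$ of any loss on a batch of at most $B$ training examples. Batches may be chosen in any way.

If $\phi$ clips its argument and stores it in a finite number format, this is SGD with coordinatewise gradient clipping. Only $\log J$ enters our bounds, so that format may have high precision. Taking $\phi=\operatorname{sign}$ gives signSGD (Bernstein et al., 2018).

The gradient of each weight matrix is a sum of one outer product per example, so its rank is at most $B$. This is the only property of the gradient that we use. Surrogate gradients, dropout and data-dependent rescaling of rows and columns are therefore also covered.

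**Lemma 4.2 (Backpropagation has few directions).** *As $g$ ranges over all vectors in $\mathbb R^M$ whose weight-matrix blocks have rank at most $B$, the vector $\phi(g)$ takes at most $e^K$ values, where*

$$K=4B\nu\log(44JM).\tag{6}$$

### 4.1 Main Results

A *teacher* is a network of the same type, depth and activation as the student, with parameters in $\mathcal Q$ and widths $d_l^\star\le d_l$, where $d_0^\star=d_0$ and $d_L^\star=1$. Let

$$M_{\rm pin}=\begin{cases}\sum_{l=1}^L d_l^\star(d_{l-1}+1)&\text{for vanilla networks},\\[2pt] \sum_{l=1}^L\big(d_l^\star d_{l-1}^\star+2d_l\big)&\text{for scaled networks}.\end{cases}$$

Buzaglo et al. showed that $(\hat C+3\log\frac2\delta)/\varepsilon$ samples suffice for G&C, where $\hat C=M_{\rm pin}\log Q$.

**Theorem 4.3 (Main result).** *Let $\sigma(0)=0$, and suppose a teacher generates the labels. The input distribution is arbitrary. Run quantized SGD under Assumption 3.1 with any $\rho>0$, and let $\Gamma$ be given by (4) and (6), so that*

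$$\Gamma=\tilde O\Big(\min\Big\{\sqrt{\Lambda QB\nu M},\ \frac{\Lambda B\nu}{\eta}\Big\}\Big).$$

*Then $\mathbb E T\le(Q/\rho)^{M_{\rm pin}}$. Moreover, for $\varepsilon,\delta\in(0,1)$, the returned interpolator satisfies $\mathcal L_{\mathcal D}(\theta_T)<\varepsilon$ with probability at least $1-\delta$ whenever*

$$N\ge\frac{M_{\rm pin}\log(Q/\rho)+\Gamma+3\log(2/\delta)}{\varepsilon}.$$

**Remark 4.4.** The resets may be extremely rare. With $\rho=M^{-\log M}$, a run of polynomial length almost never contains one, and the sample complexity grows only by a polylogarithmic factor.

**Proof idea.** We compare two hitting times. Buzaglo et al. observed that fixing $M_{\rm pin}$ coordinates forces the student to compute the teacher. The resets set these coordinates correctly within about $(Q/\rho)^{M_{\rm pin}}$ steps, so SGD has interpolated by then. By Corollary 3.3, finding a bad interpolator takes about $e^{\varepsilon N-\Gamma}$ steps or more. When the second time is much larger, the first interpolator is good, whether the gradient or the resets produced it. The details are in Appendix B.

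### 4.2 Discussion: Comparing Sample Complexities

Take a student of width $d$ and depth $L\ge3$, and a teacher of width $k\ge d_0$. Let $Q,\Lambda,B,J$ be constants and $\rho=1/\mathrm{poly}(M)$. Omitting logarithms and the factor $1/\varepsilon$, the bounds are as follows.

| Learning rule | Vanilla | Scaled |
|---|---|---|
| Arbitrary interpolator (finite-class bound) | $Ld^2$ | $Ld^2$ |
| G&C (Buzaglo et al., 2024) | $Lkd$ | $L(k^2+d)$ |
| Quantized SGD, constant step size | $Lkd$ | $L(k^2+d)$ |
| Quantized SGD, any $\eta\le\frac14$ | $L(kd+d^{3/2})$ | $L(k^2+d^{3/2})$ |
| Any batch size and momentum (Section 4.3) | $L(kd+d^{7/4})$ | $L(k^2+d^{7/4})$ |

For vanilla networks with $k\ge\sqrt d$, SGD matches the G&C bound at every admissible step size. The dependence on depth is linear throughout, since no product of layer norms appears in the argument.

### 4.3 Extension to Large Batches and Momentum

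With large batches or momentum, an update can have full rank. Suppose, however, that each per-example gradient of $W^{(l)}$ is clipped so that its root-mean-square entry is at most $1$. Since it has rank one, its nuclear norm is then at most $\sqrt{d_ld_{l-1}}$. This bound survives averaging over any batch, including the whole training set. It also survives exponential averaging in a full-precision momentum buffer.

**Theorem 4.5 (Any batch size).** *Run Algorithm 1 with $\lambda>0$. Let $u_t$ be the entrywise clipping to $[-1,1]$ of any vector whose weight blocks satisfy $\|G^{(l)}\|_*\le\sqrt{d_ld_{l-1}}$. Then, with probability at least $1-\delta$, inequality (5) holds for all $t$ with*

$$\Gamma_t=c\,\ell\Big(\ell\Lambda\,\nu^{1/4}M^{3/4}+\log\frac{t+2}{\delta}\Big).$$

*If also $\sigma(0)=0$, $\rho>0$ and a teacher generates the labels, then $\mathcal L_{\mathcal D}(\theta_T)<\varepsilon$ with probability at least $1-\delta$ whenever*

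$$N\ge\frac{c'\ell}{\varepsilon}\Big(M_{\rm pin}\log\frac Q\rho+\ell\Lambda\,\nu^{1/4}M^{3/4}+\log\frac2\delta\Big).$$

*Here $c$ and $c'$ are absolute constants.*

The proof, in Appendix C, couples the run to one that uses low-rank approximations of the same updates.

## 5 The Volume Bound Is Tight

For signSGD with matched decay, we can remove the factor $\sqrt Q$ from (4) and prove a matching lower bound. The lower bound is attained by an ordinary training run on a linear layer with $d$ outputs.

**Theorem 5.1 (Memory of a quantized layer).** *Consider quantized SGD with $\phi=\operatorname{sign}$, $\lambda=1/q$ and $\rho=0$.*

1. *Inequality (3) holds with $\Gamma=14\ell\sqrt{qKM}$, where $K$ is given by (6). For one $d\times d$ weight matrix with $q\le d$, this is $O\big(\sqrt{qB}\,d^{3/2}\log^{3/2}d\big)$.*
2. *Let $d=Bm\ge2$, where $m$ is a power of two and $q\le m/(240\log d)$. Put $n=\lfloor\sqrt{qm/(240\log d)}\rfloor$. There are $Bn$ inputs, arranged in $n$ batches, for which the following holds under every assignment of label vectors $y\in\{\pm1\}^d$. Train $x\mapsto Wx$ from $W_0=0$ with loss $-y^\top Wx$, cycling through the batches, with any $\eta\le\min\{\frac14,\frac q{2n}\}$. At the end of any given epoch with $t\ge q/\eta$, the signs of $W_tx$ match all $Bnd$ label bits with probability at least $1-1/d$. Consequently, any $\Gamma$ satisfying (3) is $\Omega\big(\sqrt{qB}\,d^{3/2}/\sqrt{\log d}\big)$.*

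**Implications.** In this range, a layer trained in this way holds $\tilde\Theta(\sqrt{QB}\,d^{3/2})$ bits about its data. It can hold about one bit per weight only when $QB$ is comparable to the width, up to logarithms. The limit is caused by rounding. Without it, the same updates on the same construction with $n=m$ fit $d^2$ arbitrary label bits in a single epoch (Appendix D).

## 6 Related Work

**Random interpolating neural networks.** The architectures, the teacher embedding and the analysis of a first interpolator come from Buzaglo et al. (2024). Later work treats label noise (Harel et al., 2024), deep ReLU networks with continuous weights (Madhow and Wang, 2026), and mean-field Bayesian networks (Vaintrob and Hänni, 2026). These guarantees for random networks concern draws from a posterior. Ours concern the iterates of a gradient method.

**Generalization of noisy training.** The closest result is by Harel et al. (2025), who give time-independent bounds for Markov processes with a Gibbs stationary distribution and apply them to continuous-time Langevin dynamics. Their bound is dimension-free, which ours is not. It requires control of the Gibbs potential, and we know of no such control for rounded minibatch SGD. Theorem 3.2 needs neither a stationary distribution nor the Markov property. Bounds based on stability or injected noise (Hardt et al., 2016; Mou et al., 2018) depend on the training time, on gradient norms or on smoothness.

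**Low-rank updates.** Galanti et al. (2022) combine the low rank of minibatch gradients with the forgetting caused by weight decay. They obtain weight matrices of approximate rank $O(B/(\eta\lambda))$. The second term of (4) is a counting version of their observation. Both become vacuous for small step sizes, where the first term of (4) still applies.

**Low-precision training and bounded synapses.** Li et al. (2017) showed that stochastically rounded SGD does not concentrate on minimizers as the step size vanishes. Shin and Park (2026) study stability with fixed-point parameters, mainly for convex smooth losses, and Ying (2026) studies straight-through training of two-layer networks. Memory limits for discrete synapses go back to Amit and Fusi (1994); see also Barrett and van Rossum (2008) and Lahiri and Ganguli (2013). Those analyses consider a stream of random patterns. We allow unlimited replay of the data and arbitrary feedback from the weights.

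## 7 Discussion

**Summary.** Rounding limits how strongly backpropagation can concentrate on any data-dependent set of parameters. This keeps quantized SGD away from bad interpolators for an exponentially long time. With a narrow teacher and rare resets, it interpolates before that time has passed.

**Running time.** The termination guarantee in Theorem 4.3 comes from the resets and gives no speedup over G&C. Some added randomness is needed for a guarantee from every initialization. For example, if $\sigma(0)=\phi(0)=0$ and $\rho=0$, only the output bias can move from $\theta_0=0$. A polynomial-time guarantee for all teachers and distributions is also not expected, by cryptographic hardness (Kearns and Valiant, 1994). Corollary 3.3 needs no resets and applies whenever the gradient succeeds on its own.

**Scope.** The step-size-free bound improves on parameter counting when $\Lambda QB$ is much smaller than the width. It does not cover full-precision master weights, and we do not claim that it is numerically useful at practical sizes. In convolutional layers the gradient rank grows with the number of spatial positions, which weakens Lemma 4.2. Forgetting cannot be dropped from Theorem 3.2: if $\lambda=\rho=0$, directions with one nonzero entry can write any parameter vector.

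**Open questions.** Theorem 5.1 shows that the volume bound is tight. It does not show that a single-output network needs $d^{3/2}$ samples. We leave this open, along with the optimality of the exponent $7/4$ for large batches.

## References

- Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. NeurIPS, 2025.
- D. Amit, S. Fusi. Learning in neural networks with material synapses. Neural Computation, 1994.
- A. Barrett, M. van Rossum. Shannon information capacity of discrete synapses. arXiv:0803.1923, 2008.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. ICML, 2024.
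- P. Chiang et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. ICLR, 2023.
- A. Esposito, M. Gastpar, I. Issa. Generalization error bounds via Rényi-, f-divergences and maximal leakage. IEEE Transactions on Information Theory, 2021.
- T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- S. Gupta, A. Agrawal, K. Gopalakrishnan, P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. NeurIPS, 2024.
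- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. Journal of the ACM, 1994.
- S. Lahiri, S. Ganguli. A memory frontier for complex synapses. NeurIPS, 2013.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.
- S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.
- A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture: Disentangling the effects of overparameterization of neural networks. ICML, 2024.
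- J. Shin, S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
- Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.
- D. Vaintrob, K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.
- Y. Ying. Stability and generalization of straight-through estimators for training two-layer quantized neural networks. arXiv:2609.06430, 2026.

## Appendix A. Proof of the Volume Bound (Theorem 3.2)

### A.1 Setting and Notation

In Sections A.1–A.3, $\mathcal Q$ is any finite set with $Q$ elements. A Markov kernel $R$ acts on functions by $Rv(w)=\sum_{w'}R(w,w')v(w')$.

**Definition A.1.** Let $\kappa\in(0,1]$ and $H\ge1$. A family of kernels on $\mathcal Q$ is *$(\kappa,H)$-forgetful* if there is a function $\psi$ on $\mathcal Q^2$, zero on the diagonal and with values in $[1,H]$ elsewhere, that has the following property. For every kernel $R$ in the family and all $w,w'$, some coupling $(X,X')$ of $R(w,\cdot)$ and $R(w',\cdot)$ satisfies

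$$\mathbb E\psi(X,X')\le(1-\kappa)\psi(w,w').$$

Let $P$ be a composition of $j$ kernels of the form $(1-\beta)I+\beta R$, with each $R$ in such a family. Each step contracts $\mathbb E\psi$ by $1-\kappa\beta$. Two coupled copies therefore differ at the end with probability at most $H(1-\kappa\beta)^j$. Comparing every row of $P$ with one fixed row gives

$$\sum_z\max_wP(w,z)\le1+QH(1-\kappa\beta)^j.\tag{7}$$

Now let $(P_a)_{a\in\mathcal A}$ be Markov kernels on $\mathcal Q^M$. Consider a process that, given the data and the whole past, chooses $a_t\in\mathcal A$ and then draws $\theta_{t+1}\sim P_{a_t}(\theta_t,\cdot)$. Define

$$U_0(\mathbf w,\mathbf z)=\mathbb I[\mathbf w=\mathbf z],\qquad U_{n+1}(\mathbf w,\mathbf z)=\max_{a\in\mathcal A}\sum_{\mathbf w'}P_a(\mathbf w,\mathbf w')U_n(\mathbf w',\mathbf z).$$

By induction on $n$, the probability that $\theta_{s+n}=\mathbf z$, given the data and the past at time $s$, is at most $U_n(\theta_s,\mathbf z)$. The functions $U_n$ do not depend on the data. To prove (3), it thus suffices to find a horizon $n_0$ such that

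$$\sum_{\mathbf z}\max_{\mathbf w}U_{n_0}(\mathbf w,\mathbf z)\le e^\Gamma,\qquad\sum_{\mathbf z}U_n(\mathbf w,\mathbf z)\le e^\Gamma\quad\text{for all }\mathbf w\text{ and }n\le n_0.\tag{8}$$

Indeed, for $t\ge n_0$ take $\pi_t\propto\max_{\mathbf w}U_{n_0}(\mathbf w,\cdot)$, which requires no assumption on $\theta_0$. For $t<n_0$ take $\pi_t\propto\mathbb E\,U_t(\theta_0,\cdot)$, and use the independence of $\theta_0$ and $\mathcal S$.

### A.2 A Single Weight

Fix $\beta\in(0,\frac12]$. For a kernel $R$ and a positive function $v$ on $\mathcal Q$, define

$$\mathcal T_Rv=v\cdot\exp\Big(\beta\Big(\frac{Rv}{v}-1\Big)\Big).$$

The next lemma shows that iterates of this nonlinear map exceed the corresponding Markov evolution by only a small amount, for any number of iterations.

**Lemma A.2.** *Let $R_1,\dots,R_j$ be any kernels on $\mathcal Q$, and put $\bar R_i=(1-\beta)I+\beta R_i$. For $z\in\mathcal Q$, let $v_0(w)=\mathbb I[w=z]+\beta$. Then, for every $w$,*

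$$\mathcal T_{R_j}\cdots\mathcal T_{R_1}v_0(w)\le(\bar R_j\cdots\bar R_1)(w,z)+\zeta,\qquad\zeta=\beta+3\beta\log(1+1/\beta).$$

*Proof.* Suppose $\beta\le v\le1+\beta$, as holds for $v_0$. Fix a kernel $R$ and a point $w$, and write $r=Rv/v$ and $s=\beta(r-1)$ at that point. Then $r\le1+1/\beta$, so $s\le1$.

We first check that $\mathcal T_Rv$ obeys the same two bounds. From below,

$$\mathcal T_Rv=ve^s\ge v(1+s)=\bar Rv\ge\beta.$$

For the upper bound, let $r_+=(1+\beta)/v(w)\in[1,1+1/\beta]$. On this interval $\beta(r_+-1)\le\log r_+$. This holds at both endpoints, because $\log(1+1/\beta)\ge\log3>1$, and hence throughout by concavity. Since $r\le r_+$, we get $\mathcal T_Rv\le vr_+=1+\beta$.

Next we compare the extra mass with the growth of $\log v$. Jensen's inequality gives $\bar R\log v\le\log v+\beta\log r$. Hence

$$\log\mathcal T_Rv-\bar R\log v\ge\beta(r-1-\log r).\tag{9}$$

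We have $e^s-1-s\le s^2$ for $s\le1$, and

$$r-1-\log r=\int_1^r\frac{x-1}{x}\,dx\ge\frac{(r-1)^2}{2\max\{1,r\}}.$$

Also $v\max\{1,r\}=\max\{v,Rv\}\le\frac32$. Therefore

$$\mathcal T_Rv-\bar Rv=v(e^s-1-s)\le\beta^2v(r-1)^2\le3\beta^2(r-1-\log r).\tag{10}$$

Let $\Phi(v)=v-3\beta\log v$. Subtracting $3\beta$ times (9) from (10) yields $\Phi(\mathcal T_Rv)\le\bar R\,\Phi(v)$ pointwise.

Put $v_j=\mathcal T_{R_j}\cdots\mathcal T_{R_1}v_0$ and $P=\bar R_j\cdots\bar R_1$. By induction $\Phi(v_j)\le P\Phi(v_0)$, so

$$v_j\le Pv_0+3\beta(\log v_j-P\log v_0)\le P(\cdot,z)+\beta+3\beta\log\frac{1+\beta}{\beta}.\qquad\square$$

### A.3 Many Weights under Feedback

**Lemma A.3.** *Let $QM\ge3$ and $|\mathcal A|\le e^K$, with $K\ge1$. Let $(R_{a,i})_{a\in\mathcal A,\,i\le M}$ be a $(\kappa,H)$-forgetful family. Suppose there is $\alpha>0$ such that every positive product function $F(\mathbf w)=\prod_iv_i(w_i)$ satisfies*

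$$P_aF(\mathbf w)\le F(\mathbf w)\exp\Big(\alpha\sum_i\Big(\frac{R_{a,i}v_i(w_i)}{v_i(w_i)}-1\Big)\Big)\qquad\text{for all }a,\mathbf w.\tag{11}$$

*Take any $\ell\ge\log(MQH)$, and set*

$$n_0=\Big\lceil\frac{\ell}{\kappa\alpha}\Big\rceil,\qquad\beta=\sqrt{\frac{K}{\kappa QM}},\qquad E=\sqrt{\frac{QKM}{\kappa}}.$$

*If $\alpha\le\beta\le\frac12$, then (8) holds with $\Gamma=7\ell E$.*

*Proof.* Put $p=\alpha/\beta\le1$, and fix a target $\mathbf z$.

*Step 1: slow plans.* To each finite word $\omega$ over $\mathcal A$ we associate a product function $F_\omega^{\mathbf z}$. For the empty word it is $\prod_i(\mathbb I[w_i=z_i]+\beta)$. We obtain $F_{a\omega}^{\mathbf z}$ from $F_\omega^{\mathbf z}$ by applying $\mathcal T_{R_{a,i}}$ to the $i$th factor, for each $i$. The $i$th factor thus depends on $\mathbf z$ only through $z_i$. Let

$$V_j^{\mathbf z}=\sum_{\omega\in\mathcal A^j}F_\omega^{\mathbf z}.$$

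*Step 2: comparison with every strategy.* We suppress $\mathbf z$ in this step. Since $p\beta=\alpha$, inequality (11) reads $P_aF_\omega\le F_\omega^{1-p}F_{a\omega}^p$. Summing over $\omega\in\mathcal A^j$ and applying Hölder's inequality gives

$$P_aV_j\le V_j^{1-p}\Big(\sum_{\omega\in\mathcal A^j}F_{a\omega}\Big)^p\le V_j^{1-p}V_{j+1}^p.\tag{12}$$

The right side does not depend on $a$. Let $b_{n,j}=\mathbb P(\mathrm{Binomial}(n,p)=j)$. We claim that

$$U_n(\cdot,\mathbf z)\le\prod_jV_j^{\,b_{n,j}}.\tag{13}$$

For $n=0$ this holds because $V_0\ge\mathbb I[\cdot=\mathbf z]$. If it holds for $n$, then Hölder's inequality for the measure $P_a(\mathbf w,\cdot)$, followed by (12), gives

$$P_aU_n\le\prod_j(P_aV_j)^{b_{n,j}}\le\prod_jV_j^{(1-p)b_{n,j}+p\,b_{n,j-1}}=\prod_jV_j^{\,b_{n+1,j}}.$$

Taking the maximum over $a$ proves (13) for $n+1$.

*Step 3: summing over targets.* For a fixed word, both the maximum over $\mathbf w$ and the sum over $\mathbf z$ factor across coordinates. Lemma A.2 and (7) therefore give

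$$\sum_{\mathbf z}\max_{\mathbf w}V_j^{\mathbf z}(\mathbf w)\le e^{Kj}\big(1+Q\zeta+QH(1-\kappa\beta)^j\big)^M.$$

Use (13), and apply Hölder's inequality once more, now to the sum over $\mathbf z$:

$$\begin{aligned}\log\sum_{\mathbf z}\max_{\mathbf w}U_n(\mathbf w,\mathbf z)&\le\sum_jb_{n,j}\big[Kj+MQ\zeta+MQH(1-\kappa\beta)^j\big]\\&=\frac{K\alpha n}{\beta}+MQ\zeta+MQH(1-\kappa\alpha)^n.\end{aligned}\tag{14}$$

If $\mathbf w$ is fixed instead of maximized over, the rows of the Markov kernels sum to one. The same calculation then bounds $\log\sum_{\mathbf z}U_n(\mathbf w,\mathbf z)$ by the first two terms of (14).

*Step 4: the parameters.* We have $K/(\kappa\beta)=MQ\beta=E\ge1$ and $\ell\ge1$.

- For $n\le n_0$ we have $\alpha n\le2\ell/\kappa$, so the first term of (14) is at most $2\ell E$.
- Since $1+1/\beta\le1+\sqrt{QM}\le QM$, the second term is at most $(1+3\ell)E$.
- At $n=n_0$, the third term is at most $MQHe^{-\ell}\le1$.

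The total is at most $7\ell E$. $\square$

### A.4 Application to Algorithm 1

Consider one weight at value $w$ with direction $u$, and let $\mu_w=-(u+\lambda w)\in[-2,2]$. Step 2 of the algorithm moves the weight one level toward the sign of $\mu_w$ with probability $\eta|\mu_w|$, unless that move leaves $\mathcal Q$. Let $R_u^0$ be the kernel that makes the same move with probability $|\mu_w|/4\le\frac12$.

**Forgetting.** For $w<w'$, couple two copies of $R_u^0$ so that at most one of them moves. Write $x^+$ and $x^-$ for the positive and negative parts of $x$. The gap $g=w'-w$ decreases by one with probability $p_\downarrow$ and increases by one with probability at most $p_\uparrow$, where

$$p_\downarrow=\frac{\mu_w^++\mu_{w'}^-}{4},\qquad p_\uparrow=\frac{\mu_w^-+\mu_{w'}^+}{4}.$$

This is because clipping can block only the moves that increase the gap.

In case (a) of Assumption 3.1, $p_\downarrow-p_\uparrow=\lambda g/4$. Hence $\psi=g$ contracts by the factor $1-\lambda/4$.

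In case (b), we may assume $\mathcal A\subseteq\{\pm1\}^M$, so $p_\downarrow=p_\uparrow=\frac14$. Take $\psi=g(2Q-g)$. As a function of $g\in[0,Q]$, it is increasing, is at most $Q^2$, and has second difference $-2$. Its expectation therefore drops by at least $\frac12\ge\psi/(2Q^2)$.

In both cases the family is $(\kappa,H)$-forgetful with $\kappa=1/(4\Lambda)$ and $H=Q^2$.

**The full step.** Including resets, the kernel of coordinate $i$ under direction $a$ is $(1-\alpha)I+\alpha R_{a,i}$, where

$$\alpha=\rho+4\eta(1-\rho)\in[4\eta,1],\qquad R_{a,i}=\frac{4\eta(1-\rho)}{\alpha}R_{a_i}^0+\frac\rho\alpha\,\mathrm{Uniform}(\mathcal Q).$$

A reset couples two copies exactly, so $(R_{a,i})$ is also $(\kappa,H)$-forgetful. Given the direction, coordinates move independently, and (11) follows from $1+x\le e^x$. Take $n_0,\beta,E$ as in Lemma A.3 with $\ell=\log(MQ^3)$. Then $n_0\le\tau$.

**The second term of (4).** Replacing each maximum in the definition of $U_n$ by a sum gives

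$$U_n\le\sum_{a_1,\dots,a_n}P_{a_1}\cdots P_{a_n}.$$

Each summand factors across coordinates. By (7), with $\alpha$ in place of $\beta$, condition (8) holds with exponent

$$Kn_0+1\le\frac{3\ell K}{\kappa\alpha}\le\frac{3\ell\Lambda K}{\eta}.\tag{15}$$

**The first term of (4).** This term equals $7\ell E$. If $\alpha\le\beta\le\frac12$, apply Lemma A.3. If $\beta<\alpha$, then (15) gives the bound $3\ell K/(\kappa\beta)=3\ell E$. If $\beta>\frac12$, then $U_n\le1$ gives the bound $M\log Q\le MQ/2<E$.

All these bounds use the same horizon $n_0$, so (8) holds with $\Gamma$ as in (4). This proves Theorem 3.2. $\square$

## Appendix B. Generalization Results

### B.1 Proof of Corollary 3.3

For any set $\mathcal B_{\mathcal S}\subseteq\mathcal Q^M$ determined by the data, (3) gives

$$\mathbb P(\theta_t\in\mathcal B_{\mathcal S})\le e^\Gamma\sum_\theta\pi_t(\theta)\,\mathbb P(\theta\in\mathcal B_{\mathcal S})\le e^\Gamma\max_\theta\mathbb P(\theta\in\mathcal B_{\mathcal S}).\tag{16}$$

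A fixed $\theta$ with population error at least $\varepsilon$ interpolates with probability at most $e^{-\varepsilon N}$. With random labels, a fixed $\theta$ interpolates with probability $2^{-N}$. Summing (16) over $t\le t_0$ proves parts 1 and 3.

For part 2, the multiplicative Chernoff bound shows that a fixed $\theta$ satisfies

$$\mathcal L_{\mathcal D}\le\mathcal L_{\mathcal S}+\sqrt{2\mathcal L_{\mathcal D}\Gamma_t/N}\tag{17}$$

except with probability $e^{-\Gamma_t}$. Solving this quadratic inequality gives $\sqrt{\mathcal L_{\mathcal D}}\le\sqrt{\mathcal L_{\mathcal S}}+\sqrt{2\Gamma_t/N}$, and substituting back into (17) gives (5). By (16), $\theta_t$ violates (17) with probability at most $\delta/((t+1)(t+2))$. These probabilities sum to $\delta$. $\square$

### B.2 Proof of Lemma 4.2

We use Warren's theorem (Warren, 1968) in the form given by Goldberg and Jerrum (1995). It states that $m\ge n$ polynomials of degree at most $k$ in $n$ real variables have at most $(8ekm/n)^n$ sign patterns in $\{-,0,+\}^m$.

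Write the block of layer $l$ as $XY^\top$, where $X$ and $Y$ have $B$ columns. Its image under $\phi$ is determined by the signs of the polynomials $(XY^\top)_{ij}-s$, as $s$ ranges over the breakpoints of $\phi$. These are $m\le JM$ quadratics in $n=B(d_l+d_{l-1})$ variables. They have at most $(44JM)^n$ sign patterns, by Warren's theorem if $m\ge n$ and by the bound $3^m$ otherwise.

Each bias or scale coordinate of $\phi(g)$ takes at most $2J+1\le44JM$ values. Finally,

$$\sum_l\big(B(d_l+d_{l-1})+2d_l\big)\le4B\nu.\qquad\square$$

### B.3 Proof of Theorem 4.3

We recall the embedding of Buzaglo et al. (2024). Call the first $d_l^\star$ neurons of layer $l$ *retained*. Give their biases, their scales if present, and the weights between retained neurons the teacher's values.

- In a vanilla network, also set to zero every weight from a non-retained neuron to a retained one.
- In a scaled network, instead set the scale and bias of every non-retained neuron to zero, so that it outputs $\sigma(0)=0$.

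By induction over layers, the retained neurons compute the teacher's activations, whatever the other parameters are. At most $M_{\rm pin}$ coordinates have been specified.

At each step, conditionally on the past, the resets give all these coordinates their specified values with probability at least $p_0=(\rho/Q)^{M_{\rm pin}}$. The resulting network interpolates. Hence $\mathbb ET\le1/p_0$, and

$$\mathbb P(T>t_0)\le\frac\delta2\qquad\text{for }t_0=\Big\lceil\frac{\log(2/\delta)}{p_0}\Big\rceil.\tag{18}$$

Note that $t_0+1\le4/(\delta p_0)$. By Lemma 4.2 and Corollary 3.3, a bad interpolator is visited by time $t_0$ with probability at most

$$\frac{4}{\delta p_0}e^{\Gamma-\varepsilon N}\le\frac4\delta\Big(\frac\delta2\Big)^3\le\frac\delta2.$$

A union bound with (18) completes the proof. $\square$

## Appendix C. Proof for Large Batches (Theorem 4.5)

**Approximating the directions.** Let $k=\lceil\sqrt{M/\nu}\rceil$. Since $M\ge\nu$, we have $k\le2\sqrt{M/\nu}$. Let $G$ be a weight block with singular values $s_1\ge s_2\ge\cdots$, and let $G_k$ be its best approximation of rank at most $k$. Then

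$$\|G-G_k\|_F^2\le s_{k+1}\|G\|_*\le\|G\|_*^2/k.$$

By Cauchy–Schwarz, $\|G-G_k\|_1\le d_ld_{l-1}/\sqrt k$.

Replace each block by $G_k$, clip all coordinates to $[-1,1]$, and round them to the nearest multiple of $1/M$. Call the result $a_t$. Then

$$\|u_t-a_t\|_1\le\Delta:=M/\sqrt k+1\le2\nu^{1/4}M^{3/4}.$$

By Lemma 4.2 with $J=2M$, every $a_t$ lies in a fixed set of size at most $e^K$, where $K=4k\nu\log(88M^2)$. Since $Q\le3q\le3\Lambda$, the corresponding value of (4) is

$$\Gamma=O\big(\ell^{3/2}\Lambda\,\nu^{1/4}M^{3/4}\big).$$

**Coupling.** Fix $t$, and let $t'=\max\{t-\tau,0\}$. Start a second process at $\tilde\theta_{t'}=\theta_{t'}$. For $t'\le s<t$, update it with direction $a_s$, using the same rounding and reset variables as the original process. By Theorem 3.2, $\tilde\theta_t$ satisfies (3). When $t\ge\tau$, this uses the clause that permits a data-dependent starting point.

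A coordinate on which the two processes agree at time $s$ separates in that step with probability at most $\eta|u_{s,i}-a_{s,i}|$. Given the past, these events are independent across coordinates. Let $Z$ count all separations between $t'$ and $t$. Successive conditioning gives

$$\mathbb Ee^Z\le\exp\big((e-1)\eta\tau\Delta\big)\le e^{4\ell\Lambda\Delta}.$$

Put

$$\delta_t=\frac{\delta}{(t+1)(t+2)},\qquad m_t=\big\lceil4\ell\Lambda\Delta+\log(2/\delta_t)\big\rceil.$$

By Markov's inequality, $\theta_t$ and $\tilde\theta_t$ differ in at most $m_t$ coordinates, except with probability $\delta_t/2$.

**Conclusion.** A Hamming ball of radius $m_t$ in $\mathcal Q^M$ has at most $(MQ)^{m_t}$ elements. For a large enough absolute constant $c$, the value of $\Gamma_t$ in the theorem satisfies

$$\Gamma_t\ge\Gamma+m_t\log(MQ)+\log(2/\delta_t).$$

Apply (16) to $\tilde\theta_t$, taking $\mathcal B_{\mathcal S}$ to be the set of points within distance $m_t$ of a violator of (17). The probability that $\tilde\theta_t\in\mathcal B_{\mathcal S}$ is at most $e^\Gamma(MQ)^{m_t}e^{-\Gamma_t}\le\delta_t/2$. So $\theta_t$ violates (5) with probability at most $\delta_t$. Summing over $t$ proves the first claim.

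For the second claim, apply the first with $\delta/2$ and combine it with (18), whose proof holds for any choice of directions. With probability at least $1-\delta$, we have $T\le t_0$ and $\mathcal L_{\mathcal D}(\theta_T)\le2\Gamma_{t_0}/N$. The claim follows because

$$\log(t_0+2)\le M_{\rm pin}\log(Q/\rho)+\log(8/\delta).\qquad\square$$

## Appendix D. Proof of Tightness (Theorem 5.1)

### D.1 Upper Bound

With $\lambda=1/q$, the direction $u=-1$ raises a weight $w$ by one with probability $\eta(q-w)/q$. The direction $u=+1$ lowers it by one with probability $\eta(q+w)/q$.

These are the transitions of an Ehrenfest urn. Represent $w$ by $2q$ bits, of which $w+q$ equal one. At each step, with probability $2\eta$, choose one of the bits uniformly and overwrite it with $(1-u)/2$. Do this independently for each weight. The bit sum minus $q$ then has exactly the transitions above.

Let $U_n'$ be the functions of Section A.1 for this chain on $2qM$ bits. If $\mathbf w'$ represents $\mathbf w$, induction on $n$ gives

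$$U_n(\mathbf w,\mathbf z)\le\sum_{\mathbf z'\text{ representing }\mathbf z}U_n'(\mathbf w',\mathbf z'),$$

since a maximum of sums is at most the sum of the maxima. So (8) for the bits implies (8) for the weights.

The overwrite kernels are $(1,1)$-forgetful. Consider a positive product function of the bits of one weight, and let $r_j$ be the factor by which it changes when bit $j$ is overwritten. One step multiplies it in expectation by

$$1+\frac\eta q\sum_{j=1}^{2q}(r_j-1)\le\exp\Big(\frac\eta q\sum_{j=1}^{2q}(r_j-1)\Big).$$

Thus (11) holds with $\alpha=\eta/q$. For two states and $2qM$ coordinates, the parameters of Lemma A.3 are $\beta=\sqrt{K/(4qM)}$ and $E=2\sqrt{qKM}$, and our $\ell$ satisfies $\ell\ge\log(4qM)$.

- If $\alpha\le\beta\le\frac12$, Lemma A.3 gives $\Gamma=14\ell\sqrt{qKM}$.
- If $\beta<\alpha$, the second term of (4) equals $3\ell K/\alpha\le6\ell\sqrt{qKM}$.
- If $\beta>\frac12$, then $K>qM$, and the uniform prior gives $M\log Q\le\ell\sqrt{qKM}$.

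Substituting $M=d^2$, $\nu=2d$ and $J=1$ in (6) completes part 1. $\square$

### D.2 Lower Bound

The assumptions give $q\le n\le m$. Split the $d$ input coordinates into $B$ blocks of size $m$. For $b\le B$ and $s\le n$, let $x_{b,s}$ be zero outside block $b$, and equal on that block to row $s$ of a Hadamard matrix of order $m$. These inputs are orthogonal and have squared norm $m$. Batch $s$ consists of $x_{1,s},\dots,x_{B,s}$, with labels $y_{b,s}$.

The matrix $A_s=\sum_by_{b,s}x_{b,s}^\top$ has entries $\pm1$. The direction on batch $s$ is $-A_s$, whatever the current weights are. Hence the entries of $W_t$ evolve independently.

Clipping is never active, because $(1-\eta/q)q+\eta=q$. Rounding is unbiased and adds conditional variance at most $2\eta$. The variance of each entry therefore satisfies $v_{t+1}\le(1-\eta/q)v_t+2\eta$, and so is at most $2q$.

At the end of an epoch, $\mathbb EW_t=\sum_sc_sA_s$ with positive coefficients $c_s$. For $t\ge q/\eta$,

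$$\sum_sc_s=q\big(1-(1-\eta/q)^t\big)\ge\frac q2,\qquad\frac{\min_sc_s}{\max_sc_s}\ge(1-\eta/q)^n\ge\frac12.$$

So $c_s\ge q/(4n)$ for every $s$.

Fix $b$, $s$ and an output coordinate $i$. The margin $(y_{b,s})_i(W_tx_{b,s})_i$ is a sum of $m$ independent terms, each within $2q$ of its mean. Its variance is at most $2qm$, and its mean is $c_sm\ge a:=qm/(4n)$. Since $a\le m/4$, Bernstein's inequality bounds the probability of a nonpositive margin by

$$\exp\Big(-\frac{a^2}{2(2qm+2qa/3)}\Big)\le\exp\Big(-\frac{qm}{80n^2}\Big)\le d^{-3}.$$

There are $Bnd\le d^2$ margins, so all are positive with probability at least $1-1/d\ge\frac12$.

For each of the $2^{Bnd}$ labelings, consider the set of matrices with all margins positive. These sets are disjoint. If (3) holds, each has $\pi_t$-mass at least $e^{-\Gamma}/2$. Therefore

$$\Gamma\ge(Bnd-1)\log2=\Omega\big(\sqrt{qB}\,d^{3/2}/\sqrt{\log d}\big).\qquad\square$$

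Without rounding, $W_t=\sum_sc_sA_s$ exactly, and every $c_s$ is positive after one epoch. All margins are then positive even for $n=m$, which gives the $d^2$ label bits claimed in Section 5.
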